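# A Short Convergence Proof for Adaptive Importance Sampling Based Surrogation, via Expected Descent

Claude

*Autonomous unpublished manuscript*

**Abstract**

He, Liu and Pang showed that their *Adaptive Importance Sampling-based Surrogation* method for logarithmic integral optimization almost surely has a surrogation stationary accumulation point, provided that the sample sizes satisfy $\sum_t N_t^{-\alpha}<\infty$ for some $\alpha\in(0,\frac12)$. This paper gives a short, self-contained proof. After exponentiation, each subproblem is an unbiased estimate of the exact surrogate problem. One iteration therefore lowers the expected objective by a stationarity gap, up to a small error, and summing this inequality proves the theorem. No law of large numbers for dependent arrays and no supermartingale theorem is needed. The same argument shows that $N_t\to\infty$ already suffices, and that under the original condition every accumulation point is stationary.

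**Key words.** Logarithmic integral optimization, adaptive importance sampling, surrogation, gap function.

## 1 Introduction

A Bayesian hierarchical model often specifies a density only up to a normalizing integral that depends on the unknown parameters. Maximum a posteriori and maximum likelihood estimation then lead to the *logarithmic integral optimization* problem

$$\underset{x\in X}{\textbf{minimize}}\ \ c(x)+\log Z(x),\qquad\text{where}\quad Z(x)\triangleq\int_\Xi \exp(H(x,z))\,dz, \tag{1}$$

in which $c$ and $H(\bullet,z)$ may be nonconvex and nondifferentiable. For this problem He, Liu and Pang [7] proposed the *Adaptive Importance Sampling (AIS)-based surrogation* method. Their main result [7, Theorem 12] is its almost sure subsequential convergence to a surrogation stationary point. Their proof treats three difficulties separately:

- **(Dependent samples)** Each batch is drawn from a density determined by the earlier batches. This is handled by pointwise and uniform strong laws for triangular arrays [7, Lemma 7 and Proposition 8].
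- **(Moving surrogates)** The sampled surrogate changes with the iterate. Passing to the limit takes a further, one-sided uniform law [7, Proposition 9].
- **(Inexact descent)** The objective can increase. To show that $\|x^{t+1}-x^t\|\to0$, an estimate of Ermoliev and Norkin [4] is combined with the Robbins–Siegmund theorem [13] and a conditional Borel–Cantelli lemma [7, Section 5.3].

The purpose of this paper is to replace these arguments by one inequality. The contributions are as follows.

1. We prove [7, Theorem 12] by studying a single iteration in expectation (Proposition 3). Within one iteration the samples are independent and identically distributed (iid). The sampled surrogate is evaluated at one deterministic point, where only its mean matters, and the steps $x^{t+1}-x^t$ are never estimated. Of the ingredients listed above we keep only a counterpart of the Ermoliev–Norkin estimate, which we prove directly (Lemma 2).

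2. The proof needs only $N_t\to\infty$. For polynomial schedules, the condition in [7] requires an exponent larger than two.

3. We clarify one hypothesis. The upper semicontinuity of the integrated surrogate is listed in [7, Section 4.1] as a consequence of the other conditions there. That deduction needs a dominating function, and the theorem can fail when the property does (Appendix B). We therefore keep the property among the hypotheses.

We next review related work. A journal version of [7] has appeared as [8]. We have not had access to its full text, so all numbering and comparisons refer to [7]. The analysis in [7] follows the pattern of Liu, Cui and Pang [10] for stochastic majorization minimization with accumulated iid samples. Fresh batches from an iterate-dependent distribution are classical in the Monte Carlo EM algorithm; see Fort and Moulines [5]. More recently, Buser et al. [3] analyzed a Monte Carlo majorization minimization method by requiring uniform approximation of the surrogates with summable tolerances. Atenas et al. [1] proved stationarity of accumulation points with no growth rate on the sample sizes, for a proximal subgradient method that accumulates samples from one fixed distribution.

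The individual devices used below are known. Our gap is an optimality function in the sense of Polak [12], up to sign, and is built from the optimal value of the surrogate, as is the envelope in Lewis and Tian [9, Section 7]. Comparing a sampled minimizer with a fixed point and then taking expectations is the lower-bound argument for sample average approximation; see Mak, Morton and Wood [11]. Telescoping an expected descent inequality is standard for mini-batch gradient methods [6]. Lemma 2 combines a covering argument with the usual exponential bound on a finite maximum [2, Section 2.5]. Our contribution is to show that these devices suffice for the theorem.

Section 2 sets out the assumptions and the algorithm, and Section 3 contains the proof. Appendix A records a routine measurability check, and Appendix B gives the example announced above.

## 2 The Problem and the Algorithm

Throughout, $\|\bullet\|$ is the Euclidean norm. We use the following part of the blanket assumptions in [7, Section 4]; the directional differentiability assumed there is not needed.

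1. **(Sets)** $X\subseteq\mathbb R^n$ is nonempty, compact and convex, and $\Xi\subseteq\mathbb R^d$ is compact with positive Lebesgue measure.
2. **(Continuity)** $H$ is continuous on $X\times\Xi$.
3. **(Lipschitz continuity)** On $X$, the functions $c$ and $H(\bullet,z)$ are Lipschitz with constants $\mathrm{Lip}_c$ and $\mathrm{Lip}_H(z)$, where $\int_\Xi \mathrm{Lip}_H(z)\,dz<\infty$.

In [7], $c$ is locally Lipschitz near the compact set $X$, and hence Lipschitz on $X$.

### 2.1 Surrogates and stationary points

Let $\mathcal O$ be an open convex neighborhood of $X$. For each reference point $y\in X$ and each $z\in\Xi$, let $\widehat c(\bullet;y)$ and $\widehat H(\bullet,z;y)$ be real-valued convex functions on $\mathcal O$, and put

$$\widehat Z(x;y)\triangleq\int_\Xi\exp(\widehat H(x,z;y))\,dz .$$

We use the following properties from [7, Section 4.1], for all $x,y\in X$ and $z\in\Xi$:

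- **(S1: Majorization)** $\widehat c(x;y)\ge c(x)$ and $\widehat H(x,z;y)\ge H(x,z)$.
- **(S2: Touching)** Both inequalities are equalities when $x=y$.
- **(S3: Upper semicontinuity)** $\widehat c(x;\bullet)$ and $\widehat H(x,z;\bullet)$ are upper semicontinuous.
- **(S4: Continuity)** $\widehat H(x,\bullet;y)$ is continuous, so that $\widehat Z(x;y)<\infty$.
- **(S5: Upper semicontinuity of the integral)** $\widehat Z(x;\bullet)$ is upper semicontinuous.

In [7], (S5) is derived from Fatou's lemma. This is valid whenever the functions $\exp(\widehat H(x,\bullet;y))$, $y\in X$, have a common integrable bound, since then $y^k\to y$ implies

$$\limsup_{k}\widehat Z(x;y^k)\le\int_\Xi\limsup_k\ \exp(\widehat H(x,z;y^k))\,dz\le\widehat Z(x;y).$$

In particular, (S5) holds if $\widehat H$ is bounded above. The proof in [7] uses such a bound, because its Proposition 9 applies a uniform law for bounded functions to the surrogate integrand. We need only (S5).

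**Definition 1** ([7, Definition 3]). A point $y\in X$ is *$(\widehat c,\widehat H)$-surrogation stationary* for (1) if, for some $\rho>0$, it solves

$$\underset{x\in X}{\textbf{minimize}}\ \ \widehat c(x;y)+\log\widehat Z(x;y)+\frac1{2\rho}\|x-y\|^2. \tag{2}$$

### 2.2 The method

The importance sampling density at $y\in X$ is $\pi_y(z)\triangleq\exp(H(y,z))/Z(y)$. Given samples $\zeta^1,\dots,\zeta^N$ from $\pi_y$, the sampled version of (2) is

$$\underset{x\in X}{\textbf{minimize}}\ \ \widehat c(x;y)+\log\left(\frac1N\sum_{s=1}^N\frac{\exp(\widehat H(x,\zeta^s;y))}{\pi_y(\zeta^s)}\right)+\frac1{2\rho}\|x-y\|^2. \tag{3}$$

This problem has a unique solution, which depends measurably on $y$ and the samples (Appendix A).

> **Algorithm: AIS-based surrogation** [7]
>
> **Initialization.** Choose $x^0\in X$, $\rho>0$ and positive integers $\{N_t\}_{t\ge0}$.
>
> **General step.** Conditionally on the past, draw $N_t$ iid samples from $\pi_{x^t}$. Let $x^{t+1}$ solve (3) with $y=x^t$ and these samples.

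## 3 Analysis of the Algorithm

We first remove the logarithms by exponentiating the objectives. Define

$$\begin{aligned}
\phi(x,z)&\triangleq\exp\big(c(x)+H(x,z)\big), & f(x)&\triangleq\int_\Xi\phi(x,z)\,dz,\\
\widehat\phi(x,z;y)&\triangleq\exp\Big(\widehat c(x;y)+\widehat H(x,z;y)+\tfrac1{2\rho}\|x-y\|^2\Big),\quad & \widehat f(x;y)&\triangleq\int_\Xi\widehat\phi(x,z;y)\,dz.
\end{aligned}$$

The objectives of (1) and (2) are $\log f$ and $\log\widehat f(\bullet;y)$. The function $f$ is positive and continuous. By (S1) and (S2), $\widehat\phi\ge\phi$ and $\widehat f(y;y)=f(y)$. Define the *surrogation gap*

$$\Delta(y)\triangleq\sup_{x\in X}\big[f(y)-\widehat f(x;y)\big]\in[0,f(y)]. \tag{4}$$

If $\Delta(y)=0$, then $y$ solves (2) and is surrogation stationary. By (S3) and (S5), each bracket in (4) is lower semicontinuous in $y$, and hence so is the supremum $\Delta$. Consequently,

$$y^k\to y\ \text{ and }\ \Delta(y^k)\to0\quad\Longrightarrow\quad y\text{ is surrogation stationary}. \tag{5}$$

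In Sections 3.1 and 3.2, the point $y\in X$ is fixed and $\zeta^1,\dots,\zeta^N$ are iid with density $\pi_y$. For integrable $g:\Xi\to\mathbb R$, write

$$S[g]\triangleq\frac1N\sum_{s=1}^N\frac{g(\zeta^s)}{\pi_y(\zeta^s)},\qquad\text{so that}\qquad \mathbb E\,S[g]=\int_\Xi g(z)\,dz. \tag{6}$$

The map $S$ is linear and order preserving, and the objective of (3) is exactly $\log S[\widehat\phi(x,\bullet;y)]$.

### 3.1 The sampling error of one batch

The only sampling error we must control is that of the original objective,

$$D(x)\triangleq f(x)-S[\phi(x,\bullet)].$$

**Lemma 2.** There is a constant $C$, independent of $y$ and $N$, such that

$$\mathbb E\max_{x\in X}D(x)\ \le\ \varepsilon_N\triangleq C\,\frac{1+\log N}{\sqrt N}.$$

*Proof.* By continuity and compactness, there is a constant $B$ with $0<\phi(x,z)/\pi_y(z)\le B$ for all $x,y\in X$ and $z\in\Xi$. For fixed $x$, the variable $\sqrt N D(x)/B$ is therefore a sum of $N$ independent centered terms, each at most $N^{-1/2}$ in absolute value. Since $e^u\le1+u+u^2$ for $|u|\le1$,

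$$\mathbb E\exp\big(\sqrt N D(x)/B\big)\le(1+1/N)^N\le e .$$

For a nonempty finite set $G\subseteq X$, Jensen's inequality then gives

$$\mathbb E\max_{x\in G}D(x)\le\frac B{\sqrt N}\log\sum_{x\in G}\mathbb E\exp\big(\sqrt N D(x)/B\big)\le\frac{B\,(1+\log|G|)}{\sqrt N}. \tag{7}$$

Take $G$ to be a maximal $N^{-1/2}$-separated subset of $X$. Every point of $X$ is within $N^{-1/2}$ of $G$, and comparing volumes of balls gives $|G|\le(1+2\sqrt N\operatorname{diam}X)^n$.

The function $\phi(\bullet,z)$ has the Lipschitz constant $\ell(z)\triangleq(\max_{X\times\Xi}\phi)(\mathrm{Lip}_c+\mathrm{Lip}_H(z))$, which is integrable. Thus $D$ has the Lipschitz constant $\int_\Xi\ell+S[\ell]$, whose mean is $2\int_\Xi\ell$ by (6). Together with (7), this yields

$$\mathbb E\max_{x\in X}D(x)\le\frac{2\int_\Xi\ell+B+Bn\log(1+2\sqrt N\operatorname{diam}X)}{\sqrt N}\le C\,\frac{1+\log N}{\sqrt N}.\qquad\square$$

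### 3.2 Expected descent

**Proposition 3.** The solution $x^+$ of (3) satisfies

$$\mathbb E f(x^+)\ \le\ f(y)-\Delta(y)+\varepsilon_N. \tag{8}$$

*Proof.* Fix $x\in X$. By majorization and then by the optimality of $x^+$,

$$f(x^+)-D(x^+)=S[\phi(x^+,\bullet)]\ \le\ S[\widehat\phi(x^+,\bullet;y)]\ \le\ S[\widehat\phi(x,\bullet;y)].$$

Since $x$ is deterministic, the right side has mean $\widehat f(x;y)$ by (6). Lemma 2 now gives $\mathbb Ef(x^+)\le\widehat f(x;y)+\varepsilon_N$. Take the infimum over $x\in X$ and use (4). $\square$

### 3.3 The main theorem and remarks

**Theorem 4.** Let the assumptions of Section 2 hold, and let $\{x^t\}_{t\ge0}$ be generated by the AIS-based surrogation method.

(a) If $N_t\to\infty$, then almost surely $\{x^t\}$ has an accumulation point that is $(\widehat c,\widehat H)$-surrogation stationary for (1).

(b) If $\sum_t(1+\log N_t)/\sqrt{N_t}<\infty$, then almost surely every accumulation point of $\{x^t\}$ is $(\widehat c,\widehat H)$-surrogation stationary for (1).

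If $\sum_tN_t^{-\alpha}<\infty$ for some $\alpha\in(0,\frac12)$, then both hypotheses hold. As $X$ is compact, either part implies [7, Theorem 12].

*Proof.* Apply (8) conditionally on $x^t$, take expectations and sum over $t<T$. Since $f>0$,

$$\sum_{t=0}^{T-1}\mathbb E\,\Delta(x^t)\ \le\ f(x^0)+\sum_{t=0}^{T-1}\varepsilon_{N_t}. \tag{9}$$

(a) Here $\varepsilon_{N_t}\to0$, so the right side of (9) is $o(T)$ and $\liminf_t\mathbb E\,\Delta(x^t)=0$. Since $\Delta\ge0$, Fatou's lemma gives $\liminf_t\Delta(x^t)=0$ almost surely. On this event, choose a subsequence along which $\Delta(x^t)\to0$, and then a further subsequence that converges in $X$. Its limit is stationary by (5).

(b) Here the right side of (9) is bounded in $T$, so $\mathbb E\sum_t\Delta(x^t)<\infty$. Hence $\Delta(x^t)\to0$ almost surely, and (5) applies to every convergent subsequence. $\square$

**Remark 5.** We close with three comments on Theorem 4.

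1. To allow linear growth of $N_t$, [7, Appendix B] replaces the squared proximal term by a norm and requires $\rho$ to be small. By part (a), the unmodified method has a stationary accumulation point for every $\rho>0$, however slowly $N_t$ diverges.

2. Although [7, Theorem 12] asserts only one stationary accumulation point, the argument given there applies to any convergent subsequence. Part (b) recovers this stronger conclusion as well.

3. Inequality (9) holds for arbitrary sample sizes. With a constant batch size $N$, the expected gap averaged over the first $T$ iterates is at most $f(x^0)/T+\varepsilon_N$. $\square$

## A The Iterates Are Well Defined

As a function of $x$, $S[\widehat\phi(x,\bullet;y)]$ is a positive combination of exponentials of strictly convex functions on $\mathcal O$. It is therefore continuous and strictly convex, and has a unique minimizer $x^+$ on $X$.

For fixed $x$, the function $\widehat\phi(x,z;y)/\pi_y(z)$ is continuous in $z$ and Borel in $y$, hence jointly Borel. For a nonempty closed set $K\subseteq X$, we have $x^+\in K$ exactly when the minima of $S[\widehat\phi(x,\bullet;y)]$ over $K$ and over $X$ agree. Both minima are infima over countable dense sets, so both are Borel in $(y,\zeta^1,\dots,\zeta^N)$. Thus $x^+$ is Borel in these variables. $\square$

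## B On the Role of Condition (S5)

This appendix is not used in the proof of Theorem 4. It gives an example that satisfies the blanket assumptions of [7], the four numbered conditions of [7, Section 4.1] and the sample size condition of [7, Theorem 12], but in which both (S5) and the conclusion fail.

Let $X=[-1,1]$, $\Xi=[0,1]$, $c(x)=\widehat c(x;y)=x$ and $H\equiv0$, so that every $\pi_y$ is uniform. Take $\rho=1$, $x^0=1$ and $N_t=32\cdot4^t$. With the tent function $\psi(u)\triangleq8\max\{0,\min(u,1-u)\}$, define for real $x,y,z$

$$k(z,y)\triangleq\begin{cases}\psi(z/y)/y&\text{if }y>0,\\0&\text{if }y\le0,\end{cases}\qquad\quad \widehat H(x,z;y)\triangleq k(z,y)\max\{y/2-x,\,0\}.$$

This surrogate is convex in $x$, nonnegative, zero at $x=y$, and continuous in $z$. For fixed $z$ it is also jointly continuous in $(x,y)$, because $k(z,\bullet)$ vanishes identically if $z\le0$ and vanishes on $(-\infty,z]$ if $z>0$.

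For $y\in(0,1]$ we have $\int_0^1k(z,y)\,dz=2$ and $0\le k(\bullet,y)\le4/y$. Using $e^u\ge1+u$, we get $\widehat Z(-1;y)\ge3>1=\widehat Z(-1;0)$, so (S5) fails.

For such $y$, let $\bar k\triangleq N^{-1}\sum_sk(\zeta^s,y)$. Its mean is $2$ and its variance is at most $8/(yN)$, so Chebyshev's inequality gives $\mathbb P(\bar k<1)\le8/(yN)$. At $x=y/2$, the convex objective of (3) has right derivative $1-y/2>0$ and left derivative $1-y/2-\bar k$. Hence $x^+=y/2$ whenever $\bar k\ge1$. Summing over the first step at which the iterate fails to halve,

$$\mathbb P\big(x^t=2^{-t}\text{ for all }t\big)\ \ge\ 1-\sum_{t=0}^\infty\frac{8\cdot2^t}{32\cdot4^t}=\frac12 .$$

On this event the only accumulation point is $0$. For $y=0$ and any $\rho>0$, the objective of (2) is $x+x^2/(2\rho)$, which has slope $1$ at the interior point $0$. Thus $0$ is not surrogation stationary. $\square$
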